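# Optimal saturation-based query answering and rewriting for clique-guarded negation with guarded access to triguarded theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Schmidt gave saturation procedures that answer and rewrite Boolean conjunctive queries for the equality-free guarded, loosely guarded and clique-guarded fragments, with no bound on the running time. We consider ontologies and queries in the clique-guarded negation fragment with equality, constants, and transitive predicates that are not used as guards. We compile them in polynomial time, independently of the data, into an equality-free guarded theory. The data is extended only by one fresh predicate that holds of all tuples of constants. Binary resolution and factoring then answer the query in doubly exponential time, which is optimal.

The compilation extends to any equality-free, function-free background theory whose predicates occur in the ontology and the query only under guards. For triguarded background theories, saturation still decides the problem, which is coN2ExpTime-complete, and yields data-independent rewritings. For the guarded, loosely guarded and clique-guarded fragments with equality, we obtain a rewriting over an extended signature that consists of sentences of the same fragment and a union of conjunctive queries.

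## 1 Introduction

Given a set $\Sigma$ of sentences, a dataset $D$ and a Boolean conjunctive query (BCQ) $q$, query answering asks whether $\Sigma\cup D\models q$. The problem is 2ExpTime-complete for the guarded fragment GF [4]. The same holds for the loosely guarded and clique-guarded fragments LGF and CGF, and for the guarded negation and clique-guarded negation fragments GNF and CGNF [5]. For the triguarded fragment TGF, which joins equality-free GF with two-variable logic, satisfiability is decidable but BCQ answering is not [16, 17].

Zheng and Schmidt [19] showed that saturation answers BCQs for equality-free GF, LGF and CGF. They also translate the saturation of $\Sigma\cup\{\neg q\}$ back into a first-order sentence that can be reused for every dataset. Zheng's thesis [18] extends both results to GNF and CGNF. These procedures use a special top-variable resolution rule, and the procedure of [19] introduces predicate symbols while it runs. No time bound is given in [19], and we know of none for [18]. The conclusion of [19] asks whether the approach extends to TGF. It also asks whether, with equality, the back-translation can stay within the input fragment and BCQs.

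Our approach removes the query before saturation begins. The usual way to do this, treeification [4], lists exponentially many tree-shaped variants of the query. We instead store a partial match in the arguments of a single predicate and describe, by five guarded axioms, how partial matches combine. The same compilation removes equality, clique guards and transitivity.

The contributions are as follows. Transitive predicates may not serve as guards. Background theories are equality-free and function-free, and their predicates may occur in $\Sigma$ and $q$ only under guards.

- **Polynomial compilation (Theorem 16).** A CGNF ontology and query, with equality and transitive predicates, compile into equality-free GF in polynomial time and independently of the data. A background theory is carried along in normal form.
- **Optimal saturation (Theorem 17a).** Without a background theory, binary resolution and factoring answer the query in doubly exponential time. No symbol is introduced during saturation.
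- **A larger decidable problem (Theorem 17b).** With a triguarded background theory, saturation decides the problem in coN2ExpTime, which is again optimal. This problem contains both CGNF query answering and equality-free TGF unsatisfiability. To our knowledge its decidability is new.
- **Rewriting (Theorems 19 and 20).** In both cases the function-free clauses of the saturation yield a rewriting. For GF, LGF and CGF with equality, there is a rewriting within the input fragment and unions of BCQs.

Section 2 defines the problems, and Section 3 gives normal forms. Section 4 presents the inference system. Section 5 contains the compilation. Sections 6 and 7 treat answering and rewriting. Sections 8 and 9 discuss earlier work and limitations.

## 2 Basic notions, fragments and the querying problems

### Basic notions

Input formulas may contain constants but no function symbols, and $\leftrightarrow$ is not a primitive connective. Equality is written $\approx$. Different constants may denote the same element, and models may be infinite.

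A *clause* is a finite set of equality-free literals, taken up to renaming of variables. A term is *flat* if it is a variable or a constant. A literal or clause is flat if all its arguments are. Flat terms have depth $0$, and the depth of an atom is the greatest depth of its arguments, or $0$ if it has none.

### The fragments

**Definition 1.** CGF formulas are built from atoms, $\top$ and $\bot$ by Boolean connectives and the quantifications $\forall\bar z(\gamma\to\psi)$ and $\exists\bar z(\gamma\wedge\psi)$. Here:

- $\gamma$ is a conjunction of formulas $\exists\bar u\,\alpha$ with $\alpha$ atomic;
- every free variable of $\psi$ is free in $\gamma$;
- each variable of $\bar z$ occurs together with each other free variable of $\gamma$ in some conjunct.

In LGF all tuples $\bar u$ are empty. In GF, $\gamma$ is a single atom. Equality is allowed unless stated otherwise. TGF extends equality-free GF by $\forall\bar z\,\psi$ and $\exists\bar z\,\psi$ for formulas $\psi$ with at most two free variables.

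We divide predicates into *ordinary* predicates, *background* predicates and binary *path* predicates $T_{ij}$, $1\le i,j\le\ell$. The set $\Pi$ of *path axioms* consists of all sentences
$$\forall xyz\,\big(T_{ij}(x,y)\wedge T_{jj'}(y,z)\to T_{ij'}(x,z)\big).$$
In particular, the predicates $T_{ii}$ can be used as independent transitive predicates.

**Definition 2.** A *clique guard* for $\bar x$ is a conjunction of formulas $\exists\bar u\,\alpha$, with $\alpha$ an ordinary atom or an equality, such that any two distinct variables of $\bar x$ occur free together in some conjunct. The empty conjunction is thus a clique guard for at most one variable.

The formulas of $\mathrm{CGNF}^+$ are built by $\wedge$, $\vee$ and $\exists$ from:

1. $\top$, $\bot$, equalities, ordinary atoms and path atoms;
2. $\gamma\wedge\neg\psi$, where $\psi\in\mathrm{CGNF}^+$ and $\gamma$ is a clique guard for the free variables of $\psi$;
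3. $\gamma\wedge\beta$, where $\beta$ is a background atom and $\gamma$ is a clique guard for its variables.

CGNF is the part that uses only ordinary predicates and equality. GNF is the part of CGNF in which guards have at most one conjunct.

The following inclusion is known [5].

**Lemma 3.** A CGF sentence over ordinary predicates translates in polynomial time into an equivalent CGNF sentence. GF sentences translate into GNF.

*Proof.* Rename bound variables apart, write $\forall\bar z(\gamma\to\psi)$ as $\neg\exists\bar z(\gamma\wedge\neg\psi)$, and eliminate the remaining implications.

Consider two free variables of a subformula $\neg\chi$. They occur together in a conjunct of the guard of the inner of the quantifiers that bind them. Conjoin $\neg\chi$ with these conjuncts, after existentially quantifying their variables that are not free in $\chi$. The added formulas follow from the enclosing guards, so equivalence is preserved. In GF, the innermost enclosing guard alone suffices. ∎

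### The answering and rewriting problems

**Definition 4.** A *specification* $Q=(\Sigma,\Delta,q)$ consists of:

- a finite set $\Sigma$ of $\mathrm{CGNF}^+$ sentences;
- a finite set $\Delta$ of equality-free sentences over background predicates;
- a $\mathrm{CGNF}^+$ sentence $q$.

A *dataset* $D$ is a finite set of ground flat atoms over the predicates of $Q$. We say that $Q$ *holds on* $D$ if $\Sigma\cup\Delta\cup\Pi\cup D\models q$.

We write $n$ for the size of $Q$ including $\Pi$, and $K$ for the set of constants of $Q$. We assume $K\neq\emptyset$. Datasets may use further constants, but none of the fresh symbols introduced below.

Unions of BCQs over ordinary predicates are GNF sentences. By Lemma 3, the problem of [19] is therefore a special case.

Conjunctive two-way regular path queries over ordinary predicates are also covered. Use the states of the automata as fresh indices. For a transition from $i$ to $j$ labelled $P$, add $\forall xy(P(x,y)\to T_{ij}(x,y))$ to $\Sigma$, reversing the arguments of $P$ for an inverse letter. Replace each regular path atom by the disjunction of the $T_{ij}(x,y)$ with $i$ initial and $j$ final, adding $x\approx y$ if the empty word is accepted.

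Item 3 of Definition 2 cannot be relaxed to arbitrary background atoms, since BCQ answering for TGF is undecidable [16, 17]. Even with this restriction, the finite and the bounded-treewidth model properties both fail. For example, take
$$\Sigma=\{\neg\exists x\neg\exists y\,T_{11}(x,y),\ \neg\exists x\,T_{11}(x,x)\},\qquad \Delta=\{\forall xy\,U(x,y)\}.$$

**Question 1.** For $\Delta\subseteq\mathrm{TGF}$, can saturation decide with optimal complexity whether $Q$ holds on $D$?

**Question 2.** Does the saturation yield a data-independent rewriting without Skolem symbols? For GF, LGF and CGF with equality, can a rewriting be expressed by the same fragment and BCQs?

## 3 From formulas to normal forms

A *witness pair* $(W,W')$ of predicates stands for the sentence $\forall\bar z\,(W(\bar z)\to\exists y\,W'(\bar z,y))$.

### The ontology and the query

Let $\varphi=\bigwedge\Sigma\wedge\neg q$, with bound variables renamed apart. We may assume that its path atoms contain no constants, since a constant can be replaced by a quantified variable that is equated to it.

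Take a fresh binary predicate $E$. For each subformula $\neg\psi$ with free variables $\bar x$, take a fresh predicate $Z_\psi$ of arity $|\bar x|$. For a subformula $\chi$, obtain $\chi^*$ by replacing every outermost $\neg\psi$ by $Z_\psi(\bar x)$, and $\approx$ by $E$. The formula $\chi^*$ is existential positive.

For each negated subformula $\psi(\bar x)$, write $\psi^*$ as $\exists y_1\dots y_d\,\psi'$ with $\psi'$ quantifier-free. Take fresh predicates $W_{\psi,i}$ of arity $|\bar x|+i$ for $0\le i\le d$. Put the pairs $(W_{\psi,i},W_{\psi,i+1})$ into a set $\mathcal W_\varphi$. Put the formulas
$$Z_\psi(\bar x)\vee W_{\psi,0}(\bar x),\qquad W_{\psi,d}(\bar x,\bar y)\to\psi'$$
into a set $\mathcal U_\varphi$. Treat $\varphi$ itself in the same way, with $W_{\varphi,0}$ in place of the first formula.

Finally, write the disjunction of all sentences $\exists\bar x\,(Z_\psi(\bar x)\wedge\psi^*)$ as
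$$\theta=\exists v_1\dots v_k\,\Phi ,$$
where $\Phi$ is a positive Boolean combination of $m$ atoms. We do not convert $\Phi$ to disjunctive normal form, so the construction takes polynomial time.

**Lemma 5.**

(a) Every model of $\varphi$ expands to a model of $\mathcal W_\varphi$, $\neg\theta$ and the universal closure of $\mathcal U_\varphi$, with $E$ the identity.

(b) Let $\mathfrak B$ be a structure in which $E$ is the identity, with a non-empty family of subsets called *bags*. Then $\mathfrak B\models\varphi$ provided that:

1. whenever a clique guard for $\bar x$ in $\varphi$ is true, the values of $\bar x$ lie in a bag;
2. $\mathcal U_\varphi$ holds under all assignments into a bag;
3. if $(W,W')\in\mathcal W_\varphi$, $W(\bar b)$ holds and $\bar b$ lies in a bag, then $W'(\bar b,e)$ holds for some $e$ such that $\bar b,e$ lie in a bag;
4. $\theta$ is false.

*Proof.* (a) Interpret $Z_\psi$ by $\neg\psi$, and $W_{\psi,i}$ by $\exists y_{i+1}\dots y_d\,\psi'$.

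(b) By conditions 2 and 3, $W_{\psi,0}(\bar b)$ implies $\psi^*(\bar b)$ whenever $\bar b$ lies in a bag. Hence $\varphi^*$ holds, and on a bag at least one of $Z_\psi(\bar b)$ and $\psi^*(\bar b)$ holds. By condition 4, exactly one does.

It follows by induction that every $\mathrm{CGNF}^+$ subformula $\chi$ is equivalent to $\chi^*$ in $\mathfrak B$. The only non-trivial case is $\gamma\wedge\neg\psi$. If $\gamma$ is false, both formulas are false. If $\gamma$ is true, condition 1 places the free variables of $\psi$ in a bag, where $Z_\psi$ agrees with $\neg\psi^*$. ∎

### The background theory

**Lemma 6.** One can compute in polynomial time a set $\Delta_\forall$ of flat clauses and a set $\mathcal W_\Delta$ of witness pairs with the following properties. Together they entail $\Delta$, and every model of $\Delta$ expands to a model of both. If $\Delta\subseteq\mathrm{TGF}$, each clause has at most two variables or has a negative literal containing all its variables.

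*Proof.* Put $\Delta$ in negation normal form, rename bound variables apart and delete vacuous quantifiers. Name each subformula $\chi$ by an atom $H_\chi$ with a fresh background predicate. Its arguments are the free variables of $\chi$, in order of quantification.

Assert $H_\delta$ for $\delta\in\Delta$. If $\chi$ is a literal, a truth constant, a conjunction or a disjunction, add the clauses saying that $H_\chi$ implies its definition. Their variables all occur in $\neg H_\chi$. For $\chi=\exists y\,\psi$, use the witness pair of $H_\chi$ and $H_\psi$.

For a guarded quantification $\chi=\forall\bar y(\neg\alpha\vee\psi)$, use the clause $\neg\alpha\vee\neg H_\chi\vee H_\psi$. For any other $\chi=\forall\bar y\,\psi$, use $\neg H_\chi\vee H_\psi$, which has at most two variables in the TGF case.

By induction, $H_\chi$ implies $\chi$. Conversely, one may interpret $H_\chi$ by $\chi$. ∎

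## 4 Deciding satisfiability of triguarded clauses

This section adapts known resolution techniques [3, 8, 10, 15]. We give full proofs because we need both the time bound and a separate treatment of data constants.

Fix $w\ge2$ and a finite signature whose predicates have arity at most $w$ and whose function symbols have arity $w$. Fix also a non-empty set $K'$ of constants.

**Definition 7.** A clause is *shallow* if it is flat, or if there is a tuple $\bar t$ of flat terms, containing all variables of the clause, such that every non-flat argument has the form $f(\bar t)$.

A *guard* of a clause is a negative flat literal containing all its variables. A clause is *guarded* if it is ground or has a guard.

A *TG clause* is a shallow clause that is guarded or has at most two variables. We also require that it contains constants outside $K'$ only if it is ground and flat.

### The inference system

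The *eligible* literals of a TG clause depend on its kind.

1. In a non-flat clause, the non-flat literals are eligible.
2. In a flat, non-ground, guarded clause, one guard is selected, and only it is eligible.
3. In any other clause, the literals containing all its variables are eligible.

An eligible literal always contains all variables of its clause. There are four rules, and no clause is ever deleted.

- **Res.** From variable-disjoint $C\vee\alpha$ and $C'\vee\neg\alpha'$, with $\alpha$ and $\neg\alpha'$ eligible, derive $(C\vee C')\sigma$, where $\sigma$ is a most general unifier (mgu) of $\alpha$ and $\alpha'$.
- **Fact.** From $C$ derive $C\sigma$, where $\sigma$ is an mgu of an eligible literal and another literal of $C$.
- **Inst.** From a flat unguarded $C$ derive $C\{x\mapsto t\}$, where $t$ is another variable of $C$ or a constant in $K'$.
- **Split.** A non-empty clause without eligible literals is flat and has two variables $x,y$ that never occur together. Branch, adding either its subclause of literals that contain $y$ or the remaining subclause.

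A set is *saturated* if it is closed under the first three rules and contains one half of every clause to which Split applies.

### Closure and completeness

A substitution is *flat* if it maps variables to flat terms.

**Lemma 8.** Let $\alpha$ be a non-flat atom of a shallow clause $C$ with tuple $\bar t$, and let $\sigma$ be an mgu of $\alpha$ and $\alpha'$.

(a) If $\alpha'$ is a non-flat atom of a shallow clause with tuple $\bar t'$, then $\sigma$ is flat and $\bar t\sigma=\bar t'\sigma$.

(b) If $\alpha'$ is flat and variable-disjoint from $C$, then $\sigma$ is flat on $C$. It maps each variable of $\alpha'$ to a constant, a variable of $\bar t\sigma$, or a term $f(\bar t\sigma)$.

(c) The atom $\alpha'$ is not a flat atom of $C$.

*Proof.* Under any substitution, the terms $f(\bar t)$ have equal depth and are deeper than all flat arguments of $C$. This proves (c). It also shows that the deepest arguments of $\alpha\sigma$ are exactly at the non-flat positions of $\alpha$.

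In (a), the non-flat positions of the two atoms therefore coincide. The unification problem decomposes into equations between flat terms, including $\bar t=\bar t'$.

In (b), $\alpha'$ has variables at the non-flat positions of $\alpha$. By the depth comparison, these variables occur at no flat position. Solve the flat positions by a flat mgu $\sigma_0$, and map each remaining variable to its partner $f(\bar t\sigma_0)$. This is an mgu of the stated form. ∎

**Lemma 9.** The rules derive TG clauses from TG clauses, and guarded clauses from guarded TG clauses. If one premise of Res is ground and flat, then the other is flat and the conclusion is ground and flat.

*Proof.* A ground flat atom unifies only with flat atoms, and eligible literals contain all variables. This proves the last claim, and with it the condition on constants.

Fact and Inst apply flat substitutions, by Lemma 8. These preserve the required properties. The halves produced by Split are flat and have one variable. Neither Inst nor Split applies to guarded clauses.

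Suppose Res has a non-flat premise $C$ with tuple $\bar t$. By Lemma 8, every non-flat argument of the conclusion has the form $f(\bar t\sigma)$, the tuple $\bar t\sigma$ is flat, and it contains all variables of the conclusion. So the conclusion is shallow and has no more variables than $C$. A guard of $C$ is not resolved upon, and its instance guards the conclusion.

If both premises are flat, the one with the positive eligible literal is of kind 3. It is ground, or it is unguarded and has at most two variables. The conclusion is flat and has no more variables than this premise. ∎

**Lemma 10.** A saturated set $N$ of TG clauses that does not contain the empty clause is satisfiable.

*Proof.* Order ground atoms first by depth, then by the number of distinct arguments outside $K'$, and then arbitrarily. There are finitely many atoms of each depth, so this is a well-order. Place $\neg\alpha$ immediately above $\alpha$. Compare ground clauses by the greatest literal in their symmetric difference.

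Let $\mathcal G$ consist of the inclusion-minimal ground instances of clauses in $N$. It suffices to satisfy $\mathcal G$. Write each $C\in\mathcal G$ as $C_0\tau$, where $C_0\in N$ has as few variables as possible. Then:

$(*)$ No clause of $N$ with fewer variables than $C_0$ has a ground instance contained in $C$.

By $(*)$, Split does not apply to $C_0$. If $C_0$ is flat and unguarded, then $(*)$ and Inst show that $\tau$ is injective on its variables and takes no value in $K'$.

Define the *principal literal* of $C$ to be the instance of the selected guard if $C_0$ is of kind 2, and the greatest literal of $C$ otherwise. It is the instance of an eligible literal:

- In kind 1, instances of non-flat literals are deeper than instances of flat ones.
- In a non-ground clause of kind 3, the instance of an eligible literal is at least as deep as that of an ineligible one. It also has more distinct arguments outside $K'$.
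- In the remaining cases this is immediate.

No second literal of $C_0$ has the same instance. Otherwise Fact would give a clause contradicting $(*)$.

By recursion along the order, make an atom $\alpha$ true exactly if it is the principal literal of some $C\in\mathcal G$ whose other literals are all false. This is well defined, because those other literals have smaller atoms.

Suppose $C$ is the least false clause in $\mathcal G$. Its principal literal cannot be positive, so it is $\neg\alpha$, where $\alpha$ was made true by some $C'\in\mathcal G$. Res applies to $C_0$ and $C_0'$, and its conclusion has the instance
$$(C\setminus\{\neg\alpha\})\cup(C'\setminus\{\alpha\}).$$
This clause is false and smaller than $C$. It contains a member of $\mathcal G$, a contradiction. ∎

**Theorem 11.** Let the signature have $p$ predicates, $c$ constants and $s$ function symbols. On a set of TG clauses, each branch reaches a saturated set in time polynomial in
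$$(w+c)^w\cdot 2^{\,2p(w+c+s)^w}.$$
Every model of the input satisfies some saturated branch. The input is unsatisfiable if and only if every saturated branch contains the empty clause. On guarded input there is one branch, and only Res and Fact are used.

*Proof.* A TG clause has at most $w$ variables. There are at most $(w+c)^w$ choices of its tuple, and then at most $p(w+c+s)^w$ possible atoms. So the displayed number bounds the number of TG clauses, and by Lemma 9 no other clause is derived.

The first three rules preserve models. A model of a clause satisfies one of its two variable-disjoint halves. Lemmas 9 and 10 give the remaining claims. ∎

## 5 Handling the query

### The compiled theory

Take fresh constants $0,1$ and let $K'=K\cup\{0,1\}$. Take fresh predicates $\mathrm{On}$, $M$ and $G$, with $\mathrm{On}$ unary.

Let $r=k+2m$ and $V=\{v_1,\dots,v_k,u_1,\dots,u_r\}$. Let $\mathrm{At}$ consist of the atoms of $\Phi$ and all atoms $T_{ij}(y,y')$ with $y,y'\in V$.

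A *state* $(S,J,a)$ consists of $S\subseteq\mathrm{At}$, $J\subseteq V$ and an assignment $a$ on $V$. It is meant to assert that *some assignment agreeing with $a$ on $J$ satisfies all atoms in $S$*.

The predicate $M$ stores states. In an atom $M(S,J,a)$, the symbols $S$, $J$ and $a$ stand for argument tuples $(s_\alpha)_{\alpha\in\mathrm{At}}$, $(j_y)_{y\in V}$ and $(a_y)_{y\in V}$. We read $\alpha\in S$ as $\mathrm{On}(s_\alpha)$, and $y\in J$ as $\mathrm{On}(j_y)$. Particular sets are written with $0$ and $1$. We also use the following notation:

- $\mathrm{var}(S)$ is the set of variables in atoms of $S$;
- $S\circ S$ is the set of all $T_{ij'}(x,z)$ such that $T_{ij}(x,y),T_{jj'}(y,z)\in S$ for some $j$ and $y$;
- $\Phi[S]$ is $\Phi$ with each atom $\alpha$ replaced by $\alpha\in S$;
- $\alpha[a]$ is $\alpha$ with each variable $y$ replaced by $a_y$.

Each condition on sets below is then a polynomial-size Boolean combination of $\mathrm{On}$-atoms.

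The predicate $G$ has arity $w$, and shorter argument lists are padded with $0$. For a quantifier-free $\psi$ with variables $\bar x$, put
$$[\psi]:=\forall\bar x\,(G(\bar x)\to\psi).$$
We choose $w\ge 2$ to bound the arities of all other predicates and the number of variables in each bracketed formula. These numbers do not depend on $w$, so $w$ is polynomial in $n$.

The theory $\Gamma$ consists of the following groups. Free variables are universally quantified.

**(G)** The sentences $G(0,\dots,0)$, $\mathrm{On}(1)$ and $\neg\mathrm{On}(0)$. Also $G(x_1,\dots,x_w)\to G(\bar t)$, whenever $\bar t$ results from $\bar x$ by swapping two entries, or by overwriting one entry with another entry or a constant in $K'$.

**(E1)** The bracketed axioms of reflexivity, symmetry and transitivity for $E$. Also $[E(x,y)\wedge P(\dots x\dots)\to P(\dots y\dots)]$ for each position of each predicate $P$ of $Q$.

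**(E2)** $P(\dots c\dots)\wedge E(c,c')\to P(\dots c'\dots)$, for $c,c'\in K$ and each position of each predicate $P$ of $\Gamma$. The other positions hold distinct variables.

**(U)** $[\psi]$, for $\psi\in\mathcal U_\varphi$ and for the matrix $\psi$ of each path axiom.

**(W)** For $(W,W')\in\mathcal W_\varphi$:
$$G(\bar z)\wedge W(\bar z)\to\bigvee_{t\in\bar z\cup K}W'(\bar z,t)\ \vee\ \exists y\Big(W'(\bar z,y)\wedge G(\bar z,y)\wedge\bigwedge_{t\in\bar z\cup K}\neg E(y,t)\Big).$$

**(B)** The clauses $\Delta_\forall$ and, for $(W,W')\in\mathcal W_\Delta$:
$$W(\bar z)\to\bigvee_{c\in K}W'(\bar z,c)\ \vee\ \exists y\Big(W'(\bar z,y)\wedge G(y)\wedge\bigwedge_{c\in K}\neg E(y,c)\Big).$$

**(M)** The bracketed versions of:

- (M1) $\ \bigwedge_{\alpha\in\mathrm{At}}(\alpha\in S\to\alpha[a])\ \to\ M(S,J,a)$
- (M2) $\ M(S,J,a)\wedge S'\subseteq S\wedge\bigwedge_{y\in V}\big(y\in J'\cap\mathrm{var}(S')\to y\in J\wedge E(a_y,a'_y)\big)\ \to\ M(S',J',a')$
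- (M3) $\ M(S,J,a)\wedge M(S',J,a)\wedge\mathrm{var}(S)\cap\mathrm{var}(S')\subseteq J\wedge S''=S\cup S'\ \to\ M(S'',J,a)$
- (M4) $\ M(S,J,a)\wedge S'\subseteq S\cup(S\circ S)\ \to\ M(S',J,a)$
- (M5) $\ M(S,J,a)\to\neg\Phi[S]$

For a dataset $D$, let $K_D$ consist of $K$ and the constants of $D$. Put
$$G_D=\{G(\bar c):\bar c\in K_D^{\,w}\}.$$

### From countermodels to models of the compiled theory

**Lemma 12.** If $\varphi$, $\Delta$, $\Pi$ and $D$ have a common model $\mathfrak A$, then $\Gamma\cup D$ has a model in which $G$ holds of all tuples. If $|A|\ge2$, this model can be chosen so that $E$ is the identity, $\theta$ is false and $M$ has its intended meaning.

*Proof.* Expand $\mathfrak A$ by Lemmas 5(a) and 6. Put $A'=A$ if $|A|\ge2$, and otherwise add one element. Let $\rho:A'\to A$ be the identity on $A$.

On $A'$, interpret all predicates defined so far by their inverse images under $\rho$. Keep the values of the constants. This preserves equality-free sentences, and $E(e,e')$ now means $\rho e=\rho e'$.

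Let $0$ and $1$ denote distinct elements, let $\mathrm{On}$ hold only of the latter, and let $G$ hold everywhere. Let $M(S,J,a)$ hold if some $b:V\to A$ satisfies $S$ in $\mathfrak A$ and agrees with $\rho a$ on $J$.

Groups (G), (E1) and (U) are immediate. For (E2), $E(c,c')$ implies that $c$ and $c'$ have the same value. For (W) and (B), take any witness $y$. If $E(y,t)$ holds for a listed term $t$, then $t$ is also a witness. Otherwise the last disjunct holds.

For (M1), take $b=\rho a$. For (M2), change a witness $b$ to $\rho a'$ on $J'$; this does not change it on $\mathrm{var}(S')$. For (M3), witnesses for $S$ and $S'$ agree on $J$, hence on the shared variables, so they can be combined. Axiom (M4) follows from $\Pi$. Axiom (M5) follows from $\neg\theta$ and the monotonicity of $\Phi$. ∎

### From models of the compiled theory to countermodels

Let $\mathfrak A\models\Gamma\cup D$. The *named* elements are the values of the constants in $K_D$.

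**Lemma 13.** Suppose that, on the named elements, $E$ is an equivalence relation respected by the predicates of $Q$. Then each constant in $K_D$ can be moved to an $E$-equivalent named element so that $\Gamma\cup D$ stays true and $E$ is the identity on the new set of named elements.

*Proof.* Choose a representative of each class, taking the value of a constant in $K$ when possible. Move each constant to its representative. The hypothesis preserves $D$.

By (E2), the old and the new value of a constant in $K$ are interchangeable at every position of every predicate. Hence each atom of $\Gamma$ keeps its truth value under each assignment. ∎

From now on, assume that $E$ is the identity on the set $R$ of named elements.

Call $X\subseteq A$ *local* if $G$ holds of all $w$-tuples over $X$ and the values of $K'$. Bracketed formulas hold for these elements. By (G), the entries of any $G$-tuple form a local set: first permute each required entry to one of its target positions, then overwrite the other positions.

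Call $X$ *clean* if it is finite and local, contains the values of $K$, and $E$ is the identity on it.

We unravel $\mathfrak A$ along the clean sets. The nodes of the tree are the sequences $t=(R,X_1,\dots,X_d)$ with $d\ge0$ and all $X_i$ clean. The *label* $X_t$ is the last entry of $t$.

Take all pairs $(t,e)$ with $e\in X_t$. Identify $(t,e)$ with $(s,e)$ whenever $s$ is a child of $t$ and $e\in X_t\cap X_s$. Let $B$ be the set of classes, and let $\pi:B\to A$ be the second projection. The *bag* $B_t$ consists of the classes of the pairs $(t,e)$. A bag is *clean* if its label is. The nodes whose bags contain a given element form a connected subtree.

Define $\mathfrak B$ on $B$ by interpreting $K_D$ in the root bag and setting
$$\mathfrak B\models P(\bar b)\iff \bar b\text{ lies in a bag and }\mathfrak A\models P(\pi\bar b).$$
Then $\pi$ maps $B_t$ isomorphically onto $X_t$. Every bag contains the values of $K$, and $E$ is the identity on $B$.

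An *$(i,j)$-path* is a sequence $e_0,\dots,e_d$ with $d\ge1$, together with indices $i=i_0,\dots,i_d=j$, such that $\mathfrak B\models T_{i_{l-1}i_l}(e_{l-1},e_l)$ for $1\le l\le d$.

**Lemma 14.**

(a) A finite set whose elements pairwise share a bag lies in a bag.

(b) If $R$ is clean and the ends $e,e'$ of an $(i,j)$-path share a bag, then $\mathfrak B\models T_{ij}(e,e')$.

(c) The clean bags satisfy conditions 2 and 3 of Lemma 5(b).

*Proof.* Fix a node $t_0$. Let $\mathrm{top}(e)$ be the node nearest to $t_0$ whose bag contains $e$. Suppose $e,e'\in B_t$, and $\mathrm{top}(e')$ is no farther from $t_0$ than $\mathrm{top}(e)$. Then $\mathrm{top}(e)$ lies between $t$ and $\mathrm{top}(e')$, so $e'\in B_{\mathrm{top}(e)}$.

(a) Apply this observation to an element whose top is farthest from $t_0$.

(b) Use induction on $d$, the case $d=1$ being trivial. Choose $t_0$ so that its bag contains both ends. Take an interior position $l$ for which $\mathrm{top}(e_l)$ is farthest from $t_0$. The bag of this node contains $e_{l-1}$, $e_l$ and $e_{l+1}$. A path axiom in (U) therefore shortens the path.

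(c) Condition 2 follows from (U). For condition 3, let $\bar b$ lie in a clean bag $B_t$, and apply (W) to $\pi\bar b$. A witness among $\pi\bar b$ and the values of $K$ lifts to $B_t$.

Otherwise (W) provides a witness $e$ that forms a local set $X$ with $\pi\bar b$ and the values of $K$. By (W) and (E1), $E$ is the identity on $X$, so $X$ is clean. The bag of the child of $t$ labelled $X$ contains $\bar b$ and the required witness. ∎

We next show that $M$ records every match. Let $h:\{v_1,\dots,v_k\}\to B$. Let $F\subseteq B$ be a finite set containing the image of $h$, such that each $Y_t:=F\cap B_t$ has at most $r$ elements.

Choose a finite subtree $\mathcal T$ containing the root, large enough that every subset of $F$ lying in a bag lies in a bag of $\mathcal T$. Below, all nodes belong to $\mathcal T$. Let $F_t$ be the union of the sets $Y_s$ for $s$ at or below $t$. Connectedness gives, for distinct children $s,s'$ of $t$:

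- (T1) $F_s\cap Y_t\subseteq Y_s$ and $F_s\cap F_{s'}\subseteq Y_t$.
- (T2) A subset of $F_t$ that lies in a bag is contained in $Y_t$, or in $F_s$ for some child $s$.

Working down from the root, colour $F$ with $u_1,\dots,u_r$ so that the colouring is injective on each $Y_t$. This is possible because the previously coloured elements of a bag all lie in its parent's bag.

Define a partial assignment $g_t$ on $V$. It maps $v_i$ to $h(v_i)$ if $h(v_i)\in F_t$. It maps $u_j$ to the element of $Y_t$ with colour $u_j$, if there is one. Put $J_t=g_t^{-1}(Y_t)$. Let $a_t$ equal $\pi g_t$ on $J_t$ and the value of $0$ elsewhere.

Let $S_t$ be the set of atoms in $\mathrm{At}$ whose variables are assigned by $g_t$ and that hold in the following sense. An atom $T_{ij}(y,y')$ holds if there is an $(i,j)$-path within $F_t$ from $g_t(y)$ to $g_t(y')$. Any other atom holds if it is true in $\mathfrak B$ under $g_t$.

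**Lemma 15.** If $X_t$ is clean, then $\mathfrak A\models M(S_t,J_t,a_t)$.

*Proof.* Use induction from the leaves. All non-root labels are clean, so the induction hypothesis applies to every child of $t$.

*Moving up.* For a child $s$, let $S'_s$ consist of the atoms of $S_s$ on whose variables $g_s$ and $g_t$ agree. Put $J'=J_t\cap\mathrm{var}(S'_s)$. For $y\in J'$ we have
$$g_s(y)=g_t(y)\in F_s\cap Y_t\subseteq Y_s .$$
Hence $y\in J_s$ and $a_s(y)=a_t(y)$. Let $a'$ have these values on $J'$ and the value of $0$ elsewhere. Axiom (M2) within $X_s$ gives $M(S'_s,J',a')$. Then (M2) within $X_t$ gives $M(S'_s,J_t,a_t)$.

*Joining.* Let $S^0$ consist of the atoms with variables in $J_t$ that are true in $\mathfrak B$ under $g_t$. Axiom (M1) gives $M(S^0,J_t,a_t)$. By (T1), a variable shared by two of the sets $S^0$ and $S'_s$ belongs to $J_t$. Repeated use of (M3) and (M4) gives $M(S^+,J_t,a_t)$, where $S^+$ is the closure of their union under composition.

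*Covering $S_t$.* By (M2), it remains to prove $S_t\subseteq S^+$. Observe that $g_t(y)\in F_s$ implies $g_s(y)=g_t(y)$. For $y=v_i$ this is the definition, and for $y=u_j$ it follows from (T1).

Let $\alpha\in S_t$. If $\alpha$ is not a path atom, the values of its variables lie in a bag. By (T2) and the observation, $\alpha$ belongs to $S^0$ or to some $S'_s$.

If $\alpha$ is a path atom, cut its path at all interior positions that lie in $Y_t$. Each piece is a single edge within $Y_t$ or lies within one $F_s$. Indeed, (T2) applies to each edge, and by (T1) two consecutive edges meeting outside $Y_t$ belong to the same $F_s$. Under $g_t$, each cut point is named by its colour. So each piece gives an atom in $S^0$ or in some $S'_s$, and the composition of these atoms is $\alpha$. ∎

**Theorem 16.** For every specification $Q$, the theory $\Gamma$ is computable in polynomial time. Apart from group (B), which is empty when $\Delta=\emptyset$, it belongs to equality-free GF. For every dataset $D$, the following are equivalent:

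1. $Q$ does not hold on $D$.
2. $\Gamma\cup D\cup\{\forall\bar x\,G(\bar x)\}$ is satisfiable.
3. $\Gamma\cup D\cup G_D$ is satisfiable.

*Proof.* The claims about size and syntax follow by inspection. Lemma 12 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Let $\mathfrak A\models\Gamma\cup D\cup G_D$. The named elements form a local set, so (E1) supplies the hypothesis of Lemma 13. After applying that lemma, $R$ is clean. Construct $\mathfrak B$ as above.

Obtain $\mathfrak B^+$ by letting $T_{ij}$ relate the ends of all $(i,j)$-paths. Then $\mathfrak B^+\models\Pi\cup D$. By Lemma 14(b), no bag changes.

*The structure $\mathfrak B^+$ satisfies $\varphi$.* We check Lemma 5(b). The values covered by a true clique guard pairwise share a bag, so Lemma 14(a) gives condition 1. Lemma 14(c) gives conditions 2 and 3.

For condition 4, suppose that $h$ satisfies $\Phi$ in $\mathfrak B^+$. For each path atom of $\Phi$ that is true under $h$, fix a shortest witnessing path. By Lemma 14(b), two positions of such a path whose elements share a bag are consecutive. A bag therefore contains at most two elements of each path.

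Let $F$ consist of these paths and the image of $h$. Each bag contains at most $k+2m=r$ elements of $F$, so Lemma 15 applies at the root $t$. The set $S_t$ contains all atoms of $\Phi$ that are true under $h$. Hence $\Phi[S_t]$ holds, contradicting (M5).

*Adding the background theory.* Reinterpret every background predicate as its full inverse image under $\pi$. Again no bag changes. In $\varphi$, a background atom matters only when its clique guard is true, and then its arguments lie in a bag. So $\varphi$, $\Pi$ and $D$ remain true.

The image $A_0=\pi(B)$ is the union of all clean sets. The restriction of $\mathfrak A$ to $A_0$, in the background signature with constants $K$, satisfies the universal clauses $\Delta_\forall$.

It also satisfies $\mathcal W_\Delta$. A witness supplied by (B) is either the value of a constant in $K$, or forms a clean set with those values. In both cases it belongs to $A_0$.

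The restriction therefore satisfies $\Delta$. The surjection $\pi:B\to A_0$ preserves and reflects background atoms, and hence all equality-free sentences over them. So the reinterpreted structure satisfies $\Delta$ as well. ∎

## 6 Answering queries

We turn $\Gamma$ into a clause set $N_\Gamma$.

- Keep $\Delta_\forall$, and keep (G) and (E2), which are already clauses.
- For each sentence $[\psi]$, put $\psi$ in negation normal form and name its subformulas by fresh predicates on its variables $\bar x$. Add $\neg G(\bar x)$ to each resulting clause.
- In (W) and (B), replace $y$ by a Skolem term $f(\bar z,0,\dots,0)$ of arity $w$. Distribute the disjunction over the conjunction.

This takes polynomial time. The set $N_\Gamma$ entails $\Gamma$, and every model of $\Gamma$ expands to a model of $N_\Gamma$. All clauses outside $\Delta_\forall$ are guarded TG clauses. If $\Delta\subseteq\mathrm{TGF}$, those in $\Delta_\forall$ are TG clauses by Lemma 6.

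The answering procedure saturates $N_\Gamma\cup D\cup G_D$. It answers yes exactly if every branch contains the empty clause. The set $N_\Gamma$ may be saturated first, once for all datasets.

**Theorem 17.** For specifications with $\Delta\subseteq\mathrm{TGF}$, the procedure decides whether $Q$ holds on $D$. Each branch takes time
$$2^{(n+|D|)^{\mathrm{poly}(n)}}.$$

(a) For $\Delta=\emptyset$, the procedure is deterministic and uses only binary resolution and factoring. This case is 2ExpTime-complete. It includes answering unions of BCQs for GF, LGF, CGF, GNF and CGNF with equality and constants.

(b) For $\Delta\subseteq\mathrm{TGF}$, the problem is coN2ExpTime-complete.

*Proof.* Correctness follows from Theorems 11 and 16. In Theorem 11, the numbers $w$, $p$ and $s$ are polynomial in $n$, and $c=O(n+|D|)$. This gives the time bound, which also covers writing down $G_D$. If $\Delta=\emptyset$, all clauses are guarded. In general, a negative answer is verified by guessing one branch.

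For the lower bounds, take $q=\bot$ and $D=\emptyset$. Satisfiability of GF is 2ExpTime-hard [13]. Satisfiability of equality-free TGF with constants is N2ExpTime-hard [17]. ∎

## 7 Saturation-based rewriting

### Discarding Skolem functions

For a clause set $N$, let $N^\flat$ be the set of its flat clauses.

**Lemma 18.** Let $N$ be a saturated set of TG clauses, and let $L$ be a finite set of ground flat clauses, possibly with new constants. If $N^\flat\cup L$ is satisfiable, then so is $N\cup L$.

*Proof.* Continue the saturation from $N\cup L$. Only Res applies to ground clauses. By Lemma 9 and induction, every new inference has flat premises and a ground flat conclusion. All new clauses therefore follow from $N^\flat\cup L$. The empty clause is flat, so it is neither in $N$ nor derived. Lemma 10 applies. ∎

**Theorem 19.** For every specification with $\Delta\subseteq\mathrm{TGF}$, one can compute a sentence $\Sigma_q$ such that, for all datasets $D$,
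$$Q\text{ holds on }D\iff D\models\Sigma_q .$$
The sentence has prefix $\forall\forall\exists^*$. It contains no equality, no function symbol and no constant outside $K$. It is computable in doubly exponential time if $\Delta=\emptyset$, and in triply exponential time otherwise. For fixed $Q$, the answering problem is in coNP.

*Proof.* Let $N_1,\dots,N_d$ be the saturated branches of $N_\Gamma$. Read clause sets as universal sentences, and put
$$\Omega=\forall\bar x\,G(\bar x)\wedge\bigvee_i N_i^\flat .$$
If $Q$ does not hold on $D$, Theorems 16 and 11 give a model of $\Omega$ and $D$. Conversely, such a model satisfies some $N_i^\flat\cup D\cup G_D$. By Lemma 18 and Theorem 16, $Q$ then does not hold on $D$.

Obtain $\Sigma_q$ from $\neg\Omega$ by replacing $0$ and $1$ with universally quantified variables. The time bounds follow from Theorem 11, since the branches form a binary tree of at most doubly exponential depth.

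For fixed $Q$, a negative answer is certified by a Herbrand model of $\Omega$ and $D$ over $K_D\cup\{0,1\}$. This model has polynomial size and can be checked in polynomial time. ∎

### Rewriting within the input fragment

The only unguarded part of $\Omega$ for $\Delta=\emptyset$ is $\forall\bar x\,G(\bar x)$. When there are no path predicates, a union of BCQs can take over its role in joining partial matches.

**Theorem 20.** Let $\Sigma\cup\{q\}$ be a finite set of CGNF sentences. In doubly exponential time one can compute a set $\Theta$ of universal LGF sentences with equality and a union $q'$ of BCQs such that, for all datasets $D$,
$$\Sigma\cup D\models q\iff\Theta\cup D\models q' .$$
Both are function-free, and use auxiliary predicates and two auxiliary constants. If the input is in GNF, then $\Theta$ is in GF. In particular, for a GF, LGF or CGF ontology and a union of BCQs, $\Theta$ belongs to the fragment of the ontology.

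*Proof.*

*Preparation.* Take a fresh unary predicate $O$, and relativise to $O$ all quantifiers of $\varphi$ outside guards. Add $O(c)$ for $c\in K$. Add $\neg\exists\bar x\,(P(\bar x)\wedge\neg O(x_i))$ for each input predicate $P$ and each position $i$.

This preserves membership in CGNF or GNF, and it preserves satisfiability together with any $D$. Isolated elements can now be added outside $O$. We may thus assume that, if $\varphi$ and $D$ have a common model, they have one with at least two elements.

*Construction.* Let $N$ be the saturation of $N_\Gamma$. Its clauses are guarded, so $N^\flat$ is a set of universal GF sentences. Let $\Theta$ consist of $N^\flat$ and the universal closures of:

- (R1) $P(\bar x)\to G(\bar x)$, for each predicate $P$ of $\Gamma$;
- (R2) $E(x,y)\to x\approx y$;
- (R3) $\bigwedge_{i<j}G(x_i,x_j)\to G(x_1,\dots,x_w)$.

For GNF input, omit (R3).

Consider pairwise disjoint, possibly empty, sets $S^1,\dots,S^m$ of atoms of $\Phi$ such that $\Phi[\bigcup_iS^i]$ is true. Consider also a set $J\subseteq\{v_1,\dots,v_k\}$ containing every variable that occurs in two of them. Put $J^i=J\cap\mathrm{var}(S^i)$. Let $a^i_y$ be the variable $y$ if $y\in J^i$, and the constant $0$ otherwise. The query $q'$ is the union, over all these choices, of the existential closures of
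$$\bigwedge_{i=1}^m M(S^i,J^i,a^i).$$
There are at most $(m+1)^m2^k$ choices.

*From $\Sigma\cup D\not\models q$ to $\Theta\cup D\not\models q'$.* Take the model in the second claim of Lemma 12, expanded to $N_\Gamma$. It satisfies $\Theta\cup D$. A match of $q'$ would give assignments satisfying the sets $S^i$ and agreeing on shared variables. Together they would satisfy $\Phi$, contrary to $\neg\theta$.

*The converse.* Let $\mathfrak A_0\models\Theta\cup D\cup\{\neg q'\}$. Let $L$ be the set of ground flat literals over $K_D\cup\{0,1\}$ that are true in $\mathfrak A_0$. By Lemma 18, there is a model $\mathfrak A$ of $N\cup L$.

By (G) and (R1), each named element of $\mathfrak A$ forms a local singleton, so $E$ is reflexive on named elements. Together with (R2), this shows that for $c,c'\in K_D$, the atom $E(c,c')$ holds exactly when $c$ and $c'$ are equal in $\mathfrak A_0$. Lemma 13 therefore applies, and moving the constants preserves $L$.

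Construct $\mathfrak B$ as in Section 5. The root label $R$ need not be clean, so we apply Lemma 5(b) to the family of clean bags. Conditions 2 and 3 hold by Lemma 14(c).

Every local subset of $R$, together with the values of $K$, labels a child of the root. By (R1), every element of $B$ and every true atom over the predicates of $\Gamma$ therefore lies in a non-root bag. This proves condition 1 for GNF.

For CGNF, the values covered by a true guard lie in some bag, by Lemma 14(a). Suppose this is the root bag. Each pair of the values also lies in a clean bag, so their image in $R$ is local by (R3). They then lie in a child bag, and condition 1 holds again.

For condition 4, suppose that $h$ satisfies $\Phi$ in $\mathfrak B$. Let $F$ be the image of $h$. Choose $\mathcal T$ large enough that each atom of $\Phi$ true under $h$ lies in a non-root bag of $\mathcal T$. Each such atom then belongs to $S_s$ for some child $s$ of the root.

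Assign each of these atoms to one such child. This partitions them into at most $m$ sets $S^i$, which we pad with empty sets. Let $J$ consist of the variables that $h$ maps into the root bag. By (T1), $J$ contains every variable shared by two parts. Also by (T1), $J^i\subseteq J_s$ for the child $s$ assigned to $S^i$.

Lemma 15 and (M2) show that $M(S^i,J^i,a^i)$ is true in $\mathfrak A$ under $\pi h$. For an empty part this follows from (M1). All arguments of these atoms are values of constants. As $\mathfrak A\models L$, they give a match of $q'$ in $\mathfrak A_0$, a contradiction.

Thus $\mathfrak B$ satisfies $\varphi$ and $D$, so $\Sigma\cup D\not\models q$. The last assertion of the theorem follows from Lemma 3 and $\mathrm{LGF}\subseteq\mathrm{CGF}$. ∎

Theorem 17 answers Question 1, and Theorems 19 and 20 answer Question 2.

## 8 Related work

### Resolution-based decision procedures

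The closest work is that of Zheng and Schmidt [19] and Zheng [18]. Our shallow clauses are the simple, covering and strongly compatible clauses of [19]. On guarded clauses, our choice of eligible literals follows Ganzinger and de Nivelle [10]. Resolution for two-variable logic is developed in [8], and Kazakov [15] combines guarded and two-variable clauses. Lemma 10 uses the model construction of Bachmair and Ganzinger [3]. What we add is a compilation that makes such a simple calculus sufficient for queries, clique guards, equality and path predicates.

### Query answering

The 2ExpTime bounds for GF and CGNF as decision problems are due to [4] and [5]. Theorem 17(a) shows that saturation attains them. Lemma 5 is a variant of the reduction in [5] from guarded negation to query answering.

Exponential query-eliminating translations appear in [4] and, for frontier-guarded rules, in [6, 11]. The translation of [6] also adds a fresh predicate to the data schema. Axioms (M1)–(M5) express the familiar evaluation of a query along a tree decomposition. Using Boolean-valued arguments to keep a program small is also a known device, applied to rewriting in [1, 12]. We have not found a polynomial, data-independent compilation like Theorem 16 in the literature, even for GF and BCQs.

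Amarilli et al. [2] prove 2ExpTime-completeness for GNF with transitive predicates outside guards. Their covering condition for order atoms resembles our condition on background atoms. Figueira, Figueira and Nakamura [9] decide guarded negation with transitive closure, which can also require paths to exist. Both works rely on tree-like models, which a triguarded background theory can exclude. TGF on its own is treated in [16, 17].

### Query rewriting

Discarding clauses with function symbols after saturation goes back to Hustadt, Motik and Sattler [14]. Rewritings into disjunctive Datalog are known for GF and GNF with unions of conjunctive queries [7], and for TGF [16]. Theorem 19 covers the combination defined here. Theorem 20 obtains a rewriting similar in shape to that of [7] directly from a saturation. It allows clique guards, constants, and equalities that identify data constants.

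## 9 Conclusion and discussion

After a polynomial compilation, saturation answers clique-guarded negation queries with optimal worst-case complexity. This remains true with transitive predicates outside guards and with guarded access to an equality-free triguarded theory. For the guarded quantification fragments with equality, Theorem 20 gives a rewriting of the form requested in [19]. It starts from the saturation of Section 4, and makes no claim about saturations produced by the top-variable system.

The compilation increases predicate arities polynomially, even for binary input, and $G_D$ is exponential in the new arity. Our optimality claims concern worst-case combined complexity. The procedure has not been implemented, and we do not claim that it is faster on typical inputs. We have also not treated entailment over finite models.
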